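# Nearly Tight Tradeoffs among Reads, Workspace, and Accuracy for Partitioned Local Depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine, up to polylogarithmic factors, how many distances must be read to approximate the cohesion matrix of partitioned local depths (PaLD). We consider $n$ points with distinct pairwise distances, a read-only distance matrix, $S$ bits of workspace, and output entries that are written once and never read back. For $S$ at least a constant times $\log^2 n$, and relative Frobenius error $\varepsilon$ between an inverse polynomial and a small constant, the optimal number of reads is

$$\tilde\Theta\left(n^2+\frac{n^2\min\{n,\varepsilon^{-2}\}}{\sqrt S}+\frac{n^2\min\{n^2,\varepsilon^{-2}\}}{S}\right).$$

The lower bound is unconditional. It applies to every randomized algorithm in this model, even on high-dimensional Euclidean data. The upper bound comes from a blocked algorithm that estimates local foci within the classes of a random partition.

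## 1 Introduction.

Partitioned local depths (PaLD) converts the pairwise distances among $n$ points into a cohesion matrix, whose large entries identify communities [5]. The computation has two stages. The first counts the points in the local focus of every pair, and the second adds up reciprocals of these counts. Devarakonda and Ballard [8] give two blocked algorithms that move $O(n^3/\sqrt M)$ words through a cache of size $M$. They prove that this is optimal within the three-nested-loops framework of [3].

That framework concerns algorithms that evaluate the terms of the defining sum individually. It does not cover algorithms that sample terms or return approximate values. It also does not charge for intermediate storage, and both algorithms in [8] keep $\Theta(n^2)$ partial results in slow memory. Our goal is to find how far the communication cost can be reduced at a given accuracy and workspace, with no restriction on the method of computation.

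Section 2 defines the model. All modifiable memory, including any partial sums, counts toward a workspace of $S$ bits. We count reads of the distance matrix and measure error in the Frobenius norm. Table 1 lists the five resulting regimes.

| Relative error | Optimal number of reads |
|---|---|
| $S^{-1/4}\le\varepsilon$ | $n^2$ |
| $n^{-1/2}\le\varepsilon\le S^{-1/4}$ | $n^2/(\varepsilon^2\sqrt S)$ |
| $n^{-1/2}S^{-1/4}\le\varepsilon\le n^{-1/2}$ | $n^3/\sqrt S$ |
| $n^{-1}\le\varepsilon\le n^{-1/2}S^{-1/4}$ | $n^2/(\varepsilon^2S)$ |
| $\varepsilon\le n^{-1}$ | $n^4/S$ |

*Table 1: Read complexity up to polylogarithmic factors, for $\log^2 n\lesssim S\le n^2$ and $\varepsilon$ between an inverse polynomial and a small constant.*

When the cache is the entire workspace, the cost in [8] is the middle row. In that window it is optimal among all algorithms, and accuracy improves by a factor of $S^{1/4}$ at essentially no cost. For coarser accuracy it can be beaten. For finer accuracy it cannot be attained, because estimating the focus sizes becomes the dominant expense.

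Section 3 presents the algorithm. It partitions the points at random and measures each focus inside one class, so that sampled distances can be reused across a block of outputs. In Section 4 we prove the lower bound (Theorem 4.1), using one family of Euclidean instances whose parameters set the scale at which cohesion fluctuates. Section 5 proves the matching upper bound (Theorem 5.2) and gives consequences for a two-level memory. Our results concern data movement, and we make no claim of optimal arithmetic cost.

## 2 Background.

Fix a constant $c\ge4$. Let $V$ be a set of $n$ points, with $n$ sufficiently large. The matrix $D=(d_{xy})$ is symmetric with zero diagonal, and its entries above the diagonal are distinct positive integers at most $n^c$. A word has $O(\log n)$ bits. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$.

The *local focus* of $x\ne y$ is
$$\mathcal U_{xy}=\{w: d_{xw}\le d_{xy}\text{ or }d_{yw}\le d_{xy}\},\qquad u_{xy}=|\mathcal U_{xy}|.$$
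The *cohesion matrix* $C$ has entries
$$c_{xz}=\sum_{y\in\mathcal T_{xz}}\frac1{u_{xy}},\qquad \mathcal T_{xz}=\{y:d_{xz}<d_{xy}\text{ and }d_{xz}<d_{yz}\}.$$
We omit the normalizing factor $1/(n-1)$ of [5].

Let $\rho_x(z)=|\{w:d_{xw}\le d_{xz}\}|$ be the rank of $z$ from $x$. Every $y\in\mathcal T_{xz}$ satisfies
$$u_{xy}\ge\rho_x(y)>\rho_x(z).\tag{2.1}$$
Hence $c_{xz}\le\ln(n/\rho_x(z))$, which gives $\|C\|_F\le\sqrt2\,n$. Each pair $\{x,y\}$ distributes total weight one over the entries of $C$, so $\|C\|_F\ge(n-1)/2$. Thus error $\varepsilon n$ is the same as relative error $\varepsilon$, up to a constant.

**Definition 1.** An *$(S,\varepsilon)$-algorithm* is a randomized algorithm whose entire modifiable state fits in $S$ bits. It may read any entry of $D$ at any time. It writes each entry of a matrix $\hat C$ once, in an order that may depend on the input, and cannot read these entries back. On every input, $\|\hat C-C\|_F\le\varepsilon n$ with probability at least $2/3$. Its cost $R$ is the maximum over inputs of the expected number of reads.

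The lower bound allows arbitrary computation between reads and free access to a read-only random string. Our algorithm stores its random seed in its workspace.

The closest work on PaLD is [8]. Baron, Darling, Davis, and Pettit [2] reduce the cost by replacing comparisons outside a nearest-neighbor graph with random ones, which changes the quantity computed. Foley and Lee [10] store focus sizes in order to process new points quickly. Neither paper gives a tradeoff with workspace.

Our lower bound uses the segment method of Borodin and Cook [6]. With that method, Abrahamson [1] obtained the bounds $n^3/\sqrt S$ and $n^4/S$ for *exact* products of two and three matrices over a fixed domain. Beame, Kornerup, and Whitmeyer [4] extended them to quantum algorithms. The counting of heavily read rows below follows that line of work. Here we must also handle approximate outputs, the reciprocals in cohesion, and the full range of $\varepsilon$. On the algorithmic side, sampling an inner index is standard for matrix products [9]. Keeping the pairs that receive the same random label comes from colorful triangle counting [13].

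## 3 Sampling Algorithm Design.

### 3.1 Partition Estimator.

Fix $x,z$. For $G\subseteq V$, define
$$f(G)=\sum_{y\in\mathcal T_{xz}\cap G}\frac1{|\mathcal U_{xy}\cap G|}.$$
The denominators are positive because $y\in\mathcal U_{xy}$, and $f(V)=c_{xz}$.

Give each point an independent uniform label in $\{1,\dots,g\}$, and let $G_i$ be the class with label $i$. For $1\le g'\le g$, our estimator is
$$\hat c_{xz}=\frac1{g'}\sum_{i=1}^{g'}f(G_i).\tag{3.1}$$
All points $y$ in one class use the same sample of focus points, which permits blocking. When $g'=g$, every point is used exactly once. This cancels the first-order sampling error.

### 3.2 Blocked Algorithm.

Let $\Lambda=\lceil1+\ln n\rceil$ and $t=\min\{n^2,C_1\Lambda^3\varepsilon^{-2}\}$, where $C_1$ is a large constant. Let $b=\Theta(\min\{n,\sqrt{S/\log n}\})$, with $b\le n$, be the block size.

By (2.1), entries of small rank can involve small foci. These entries need denser samples, but there are few of them. We therefore treat each range $r\le\rho_x(z)<2r$ separately, for $r=1,2,4,\dots$. If $r<n/t$, we output zero. Otherwise we use (3.1), where
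$$g=\text{the largest power of two at most }\max\Big\{1,\frac r{4\Lambda+t/n}\Big\},\qquad g'=\min\{g,\lceil tr/n\rceil\}.\tag{3.2}$$

**Algorithm 1: Blocked Sampling Algorithm.** For each strip $X$ of at most $b$ rows and each $r=1,2,4,\dots\le n$:

1. For each $x\in X$, find the distances delimiting ranks $r,\dots,2r-1$ by binary search on their values.
2. Scan the strip column by column, collecting the pairs $(x,z)$ in this rank range. Whenever $b^2$ pairs have been collected, and at the end of the scan, process the current batch $I$ by steps 3–5.
3. Store $d_{xz}$ and set $\hat c_{xz}=0$ for each $(x,z)\in I$.
4. If $r\ge n/t$, split each of $G_1,\dots,G_{g'}$ into tiles of $b$ points, the last possibly smaller. For each tile $Y$ of each class $G_i$:
   - Read and retain $D_{X,Y}$.
   - For each $w\in G_i$, read $D_{X,w}$ and $D_{Y,w}$, and update counters for $|\mathcal U_{xy}\cap G_i|$, $(x,y)\in X\times Y$.
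   - For each $y\in Y$ and each column $z$ occurring in $I$, read $d_{yz}$. Add $1/(g'|\mathcal U_{xy}\cap G_i|)$ to every $\hat c_{xz}$ in the batch with $y\in\mathcal T_{xz}$.
5. Write the batch and discard it.

Apart from the labels, the algorithm stores $O(b^2)$ words. Section 5 shows how to generate the labels from a short seed.

## 4 Communication Lower Bounds.

**Theorem 4.1.** *There is a constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $S\ge\log n$, every $(S,\varepsilon)$-algorithm has*
$$R=\Omega\left(n^2+\frac{n^2\min\{n,\varepsilon^{-2}\}}{\sqrt S\log n}+\frac{n^2\min\{n^2,\varepsilon^{-2}\}}{S\log^2n}\right).$$
*This holds even if $D$ is promised to be the distance matrix of points in $\mathbb R^{n-1}$.*

Throughout this section, $m$ is the power of two with $n/16<m\le n/8$.

### 4.1 Hard Instances.

We specify an instance by giving each pair a *level* in $\{0,\dots,5\}$. Fix an enumeration $\pi$ of the unordered pairs by integers in $[0,n^2)$, and set
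$$d_{xy}=24n^3+n^2\,\mathrm{level}(x,y)+\pi(x,y).$$
These distances are distinct, and higher levels give larger distances.

They are also Euclidean. After division by $24n^3$, their squares lie in $[1,1+1/n]$. Whenever $\sum_x a_x=0$, the rescaled distances therefore satisfy
$$\sum_{x\ne y}a_xa_yd_{xy}^2\le-\|a\|_2^2+\|a\|_1^2/n\le0.$$
This is Schoenberg's criterion for an isometric embedding in $\mathbb R^{n-1}$ [15].

Let $\ell,h\le m$ be powers of two, and take sign matrices
$$F,K\in\{\pm1\}^{m\times\ell},\qquad A\in\{\pm1\}^{m\times h},\qquad B\in\{\pm1\}^{h\times\ell}.$$
The instance has five groups of points.

- $\mathcal X$ has $m$ points, indexing the rows of $F$ and $A$.
- $\mathcal Z$ has $m$ points, indexing the rows of $K$.
- $\mathcal Y$ has $m/\ell$ points of each type $(j,\sigma,\tau)\in[\ell]\times\{\pm1\}^2$.
- $\mathcal W$ has $m/h$ points of each type $(i,\alpha)\in[h]\times\{\pm1\}$.
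- $\mathcal P$ has the remaining $n-8m$ points.

Table 2 gives the levels.

| Pair | Level |
|---|---|
| within one group | 0 |
| $\mathcal Z$ and $\mathcal W$ | 1 |
| $\mathcal X$ and $\mathcal Z$ | 2 |
| $x\in\mathcal X$ and type $(j,\sigma,\tau)$ | 3 if $\sigma=F_{xj}$, otherwise 1 |
| $z\in\mathcal Z$ and type $(j,\sigma,\tau)$ | 3 if $\tau=K_{zj}$, otherwise 1 |
| $x\in\mathcal X$ and type $(i,\alpha)$ | 4 if $\alpha=A_{xi}$, otherwise 1 |
| types $(j,\sigma,\tau)$ and $(i,\alpha)$ | 4 if $\alpha\sigma\tau=B_{ij}$, otherwise 1 |
| $\mathcal P$ and any other group | 5 |

*Table 2: Levels in the hard instance. Each distance depends on at most one matrix entry.*

**Lemma 4.2.** *Let $Q=AB$. For $x\in\mathcal X$ and $z\in\mathcal Z$,*
$$c_{xz}=\frac{n-8m}{n}+\frac2\ell\sum_{j=1}^{\ell}\frac1{15-F_{xj}K_{zj}Q_{xj}/h}.$$

*Proof.* Each point of $\mathcal X\cup\mathcal Z\cup\mathcal W$ coincides with $x$ or $z$, or is at level at most 1 from one of them. None of these points belongs to $\mathcal T_{xz}$. Each point of $\mathcal P$ belongs to $\mathcal T_{xz}$, and its focus with $x$ is all of $V$. A point of $\mathcal Y$ belongs to $\mathcal T_{xz}$ exactly when its type is $(j,F_{xj},K_{zj})$ for some $j$.

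Let $y$ have such a type, so that $\{x,y\}$ has level 3. Their focus contains $\mathcal X\cup\mathcal Y\cup\mathcal Z$ and excludes $\mathcal P$. It excludes a point of type $(i,\alpha)$ exactly when $\alpha=A_{xi}$ and $A_{xi}B_{ij}F_{xj}K_{zj}=1$. Therefore
$$u_{xy}=8m-\frac mh\cdot\frac{h+F_{xj}K_{zj}Q_{xj}}2=\frac m2\Big(15-\frac{F_{xj}K_{zj}Q_{xj}}h\Big).$$
There are $m/\ell$ such points for each $j$. ∎

We use two distributions on these instances.

- **Family I:** $h=1$, the matrices $A,B$ are all ones, and $F,K$ are independent and uniform.
- **Family II:** $\ell=m$ and $h\ge\log n$. The matrix $A$ is fixed as described in Section 4.2, and $B,F,K$ are independent and uniform.

Writing $\circ$ for the entrywise product, define
$$\Phi=\frac{(F\circ Q)K^{\mathsf T}}{\sqrt{\ell h}}.$$
The factor $F$ matters in Family II. Without it, $\Phi$ would have rank at most $h$, and a few stored numbers would describe a whole column.

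**Lemma 4.3.** *In either family, there are numbers $\kappa$ and $\lambda\ge2/(225\sqrt{\ell h})$, independent of the random matrices, such that*
$$c_{xz}=\kappa+\lambda(\Phi_{xz}+\Psi_{xz})\qquad(x\in\mathcal X,\ z\in\mathcal Z).$$
*In Family I, $\Psi=0$. In Family II, $\mathbb E\Psi_{xz}^2\le1/h$.*

*Proof.* Put $\theta_j=F_{xj}K_{zj}Q_{xj}/h$. In Family I, $\theta_j=\pm1$, so $1/(15-\theta_j)=(15+\theta_j)/224$. The claim follows with $\lambda=2/(224\sqrt\ell)$.

In Family II, use
$$\frac1{15-\theta}=\frac1{15}+\frac\theta{225}+\frac{\theta^2}{225(15-\theta)}.$$
The $\theta_j$ are independent, and each is distributed as the mean of $h$ uniform signs. Thus $|\theta_j|\le1$ and $\mathbb E\theta_j^4\le3/h^2$. Take $\kappa=\mathbb Ec_{xz}$, which does not depend on $x,z$, and $\lambda=2/(225\sqrt{\ell h})$. The linear terms sum to $\lambda\Phi_{xz}$. The centered remainder has variance at most $12/(\ell h^2(225\cdot14)^2)$. Dividing by $\lambda^2$ gives $3/(196h)$. ∎

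### 4.2 Computations with Few Reads.

We use two standard estimates, with $\|\cdot\|$ denoting the spectral norm.

First, if $\Gamma\ne0$ is a fixed matrix, $a$ is a fixed vector, and $\xi$ is a uniform sign vector, then [14, Corollary 2.4]
$$\Pr\big[\|\Gamma\xi-a\|_2<\tfrac12\|\Gamma\|_F\big]\le2\exp\big(-\Omega(\|\Gamma\|_F^2/\|\Gamma\|^2)\big).\tag{4.1}$$

Second, a uniform $\ell\times\ell$ sign matrix has norm $O(\sqrt\ell+s)$ except with probability $2e^{-s^2}$ [16, Theorem 4.4.5].

Let $L$ be a sufficiently large constant times $\log n$. Apply the second estimate with $s^2=2\ell\ln n$ and take a union bound over sets of rows. With probability $1-o(1)$:

**(T1)** Every set of at most $\ell$ rows of $F$, or of $K$, has squared norm at most $L\ell$.

By the same argument, we can fix $A$ in Family II so that every set of at most $h$ rows has squared norm at most $Lh$. In that family, the following also holds with probability $1-o(1)$:

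**(T2)** All $Q_{xj}^2\le Lh$, and each row of $Q$ has at most $m/4$ entries with $Q_{xj}^2<h/16$.

The first assertion follows from Hoeffding's inequality. For the second, the central limit theorem gives $\Pr[Q_{xj}^2<h/16]\le0.21$ for large $h$. Entries in one row are independent, so Hoeffding's inequality and a union bound apply again. Call an instance *typical* if (T1) holds and, in Family II, (T2) holds.

A *$(q,k)$-trial* is a decision tree that reads at most $q$ of the random signs. At each leaf it either gives up or names a set $I\subseteq\mathcal X\times\mathcal Z$ of $k$ pairs and a vector $a\in\mathbb R^I$. It *succeeds* if the instance is typical and
$$\|a-\Phi_I\|_2^2\le\delta k,\qquad\delta=1/600.$$

**Lemma 4.4.** *A $(q,k)$-trial succeeds with probability at most $2e^{-\Omega(k/L^2)}$ in each of these cases:*

1. *Family I, with $k\le\ell^2/16$ and $q=\ell\sqrt k/8$;*
2. *Family II, with $q=hm/2$.*

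*Proof.* Condition on reaching a leaf. This fixes $I$ and $a$ and leaves the unread signs independent and uniform. We will choose $J\subseteq I$ and one of the random matrices, using only the leaf. After conditioning on the other matrices, we can write $\Phi_J=\mu+\Gamma\xi$, where $\xi$ lists the unread signs of the chosen matrix. We show that, whenever the conditioned matrices satisfy their parts of (T1) and (T2),
$$\|\Gamma\|_F^2\ge k/128,\qquad\|\Gamma\|\le L.\tag{4.2}$$
Since $\delta<1/512$, the lemma then follows from (4.1).

Call a row of $F$ or $K$ *heavy* if more than $\ell/2$ of its entries have been read.

*Family I.* There are at most $\sqrt k/4$ heavy rows. Call a point of $\mathcal X\cup\mathcal Z$ *bad* if its row is heavy or it occurs in more than $4\sqrt k$ pairs of $I$. Each side has at most $\sqrt k/2$ bad points, so at most $k/4$ pairs have two bad endpoints. Here $\Phi=FK^{\mathsf T}/\sqrt\ell$, so the two sides are symmetric. We may assume that a set $J$ of at least $3k/8$ pairs has no bad endpoint in $\mathcal X$.

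Condition on $K$. The matrix $\Gamma$ is block diagonal, with one block for each $x$. Each block is a submatrix of $K/\sqrt\ell$ with at most $4\sqrt k\le\ell$ rows and at least $\ell/2$ columns. Hence $\|\Gamma\|^2\le L$ and $\|\Gamma\|_F^2\ge3k/16$.

*Family II.* The set $H$ of heavy rows of $F$ has size at most $2q/m=h$.

Suppose first that at least $k/2$ pairs of $I$ have $x\in H$, and let $J$ consist of these pairs. Condition on $F,K$. The linear map
$$B\longmapsto(F_H\circ A_HB)K^{\mathsf T}/\sqrt{hm}$$
has norm at most $\|A_H\|\|K\|/\sqrt{hm}\le L$, and $\Gamma$ is a submatrix of it. All its coefficients have magnitude $1/\sqrt{hm}$. At least half of the $hm$ signs of $B$ are unread, so $\|\Gamma\|_F^2\ge k/4$.

Otherwise, let $J$ consist of the pairs with $x\notin H$, so $|J|\ge k/2$. Condition on $B,K$. The linear map
$$F\longmapsto(F\circ Q)K^{\mathsf T}/\sqrt{hm}$$
has norm at most $\max|Q_{xj}|\cdot\|K\|/\sqrt{hm}\le L$. For each $x\notin H$, property (T2) leaves at least $m/4$ unread positions $j$ with $Q_{xj}^2\ge h/16$. Every row of $\Gamma$ therefore has squared norm at least $1/64$. This proves (4.2). ∎

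### 4.3 Proof of Theorem 4.1.

*The first term.* We use a simpler instance. Take three groups $\mathcal X,\mathcal Y,\mathcal Z$ of $m$ points and put the remaining points in $\mathcal P$. Use level 0 within groups, level 5 between $\mathcal P$ and the rest, and level 2 between $\mathcal Y$ and $\mathcal X\cup\mathcal Z$. Give each pair in $\mathcal X\times\mathcal Z$ level 1 or 3 according to an independent fair bit.

At level 3, $c_{xz}=(n-3m)/n$. At level 1, the points of $\mathcal Y$ add at least $1/3$. An accurate output thus determines all but $36\varepsilon^2n^2$ of the bits, which is less than $m^2/8$ for small $\varepsilon_0$.

Suppose $R\le m^2/20$. By Markov's inequality, at most half of the bits are read with probability at least $9/10$. Conditional on any such run, at least $m^2/8$ guesses are wrong with probability $1-o(1)$. This contradicts success probability $2/3$. Hence $R=\Omega(n^2)$.

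*Dividing a run into segments.* Consider either family with $\ell h\le c_1\varepsilon^{-2}$, where $c_1$ is a small constant. Convert the outputs on $\mathcal X\times\mathcal Z$ to $\hat\Phi_{xz}=(\hat c_{xz}-\kappa)/\lambda$. By Lemma 4.3, an accurate output satisfies
$$\|\hat\Phi-\Phi\|_F\le1800\,\varepsilon\sqrt{\ell h}\;m+\|\Psi\|_F.$$
Markov's inequality gives $\|\Psi\|_F=o(m)$ with probability $1-o(1)$. For small $c_1$, we can therefore fix the algorithm's random string so that, with probability at least $1/2$ over the instance, all of the following hold:

- the instance is typical;
- the run makes at most $10R$ reads;
- $\|\hat\Phi-\Phi\|_F^2\le\delta m^2/8$.

Set $k=\lceil C_2S\log^2n\rceil$ for a large constant $C_2$. Suppose $k\le m^2$ and that $q,k$ satisfy Lemma 4.4. We claim that
$$R>\frac{qm^2}{80k}.\tag{4.3}$$

Cut a run satisfying the three conditions after every $k$th output in $\mathcal X\times\mathcal Z$. There are at least $m^2/(2k)$ complete segments. At most $m^2/(8k)$ of them have squared error greater than $\delta k$. If (4.3) fails, at most $m^2/(8k)$ make more than $q$ reads. Some segment then has neither defect.

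Each of the at most $2^S$ states defines a trial: run the algorithm from that state until it writes $k$ entries of $\mathcal X\times\mathcal Z$. The trial gives up if this never happens, if an entry is repeated, or if more than $q$ reads are needed. Each read reveals at most one sign, so this is a $(q,k)$-trial. The segment found above shows that one of these trials succeeds with probability at least $1/2$. By Lemma 4.4, the probability that any succeeds is at most
$$2^{S+1}e^{-\Omega(k/L^2)}=o(1).$$
This contradiction proves (4.3).

*The second term.* Use Family I, with $\ell$ the largest power of two at most $\min\{m,c_1\varepsilon^{-2}\}$. It exists for small $\varepsilon_0$. If $k\le\ell^2/16$, then (4.3) gives $R=\Omega(n^2\ell/\sqrt k)$, as required. Otherwise the second term is $O(n^2)$.

*The third term.* If $c_1\varepsilon^{-2}<2m\log n$, the third term is at most a constant times the second. If $k>m^2$, it is $O(n^2)$. In the remaining case, use Family II with $h$ the largest power of two at most $\min\{m,c_1\varepsilon^{-2}/m\}$. Then $h\ge\log n$ and $hm=\Theta(\min\{n^2,\varepsilon^{-2}\})$. Inequality (4.3) gives $R=\Omega(n^2hm/k)$. ∎

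## 5 Cost Analysis.

We first bound the error of the partition estimator. When all classes are used, its variance is of order $g/r^2$.

**Lemma 5.1.** *Suppose $\rho_x(z)\ge r\ge g$. The estimator (3.1) satisfies*
$$|\mathbb E\hat c_{xz}-c_{xz}|\le\Lambda(1-1/g)^r,\qquad
\operatorname{Var}\hat c_{xz}\le O(g/r^2)+\mathbb I_{g'<g}\,\Lambda^2/g'.$$

*Proof.* Write $p=1/g$, $\mathcal T=\mathcal T_{xz}$, $\mathcal U_y=\mathcal U_{xy}$, and $u_y=u_{xy}$. By (2.1),
$$\sum_{y\in\mathcal T}u_y^{-s}\le r^{1-s}\qquad(s=2,3,4).\tag{5.1}$$
The $i$th closest member $y$ of $G$ to $x$, if it lies in $\mathcal T$, has $|\mathcal U_y\cap G|\ge i$. Thus $0\le f(G)\le\Lambda$ for every $G$.

For $N\sim\operatorname{Bin}(a,p)$, shifting the index in the binomial sum gives
$$\mathbb E\frac1{(N+1)\cdots(N+s)}=\frac{\Pr[\operatorname{Bin}(a+s,p)\ge s]}{p^s(a+1)\cdots(a+s)}.\tag{5.2}$$
Taking $s=1$ and $a=u_y-1$ yields
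$$\mathbb Ef(G_i)=\sum_{y\in\mathcal T}\frac{1-(1-p)^{u_y}}{u_y}.$$
This proves the bias bound.

Let $\bar f=p\sum_{i=1}^gf(G_i)$. Conditional on the partition without its labels, $\hat c_{xz}$ is the mean of a sample of size $g'$, drawn without replacement from $g$ numbers in $[0,\Lambda]$ with mean $\bar f$. It therefore suffices to prove $\operatorname{Var}\bar f=O(g/r^2)$.

We apply the Efron–Stein inequality [7, Theorem 3.1] twice. It bounds the variance of a function of independent variables by the sum of its expected conditional variances in the individual variables. Define $\Delta_wf(G)=f(G\cup\{w\})-f(G)$ for $w\notin G$.

With all other labels fixed, $\bar f$ equals a constant plus $p\,\Delta_wf(G)$, where $G$ is the class that $w$ joins. Unconditionally, this class contains each other point independently with probability $p$. Hence
$$\operatorname{Var}\bar f\le p^2\sum_w\operatorname{Var}(\Delta_wf(G))\le p^3\sum_{v\ne w}\mathbb E(\Delta_v\Delta_wf(G))^2.\tag{5.3}$$
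In the last expression, $G$ is a $p$-random subset of $V\setminus\{v,w\}$.

Put $N_y=|\mathcal U_y\cap(G\cup\{y\})|$. Taking differences of each reciprocal gives
$$|\Delta_v\Delta_wf(G)|\le
\frac{\mathbb I_{w\in\mathcal T,\,v\in\mathcal U_w}}{N_w^2}
+\frac{\mathbb I_{v\in\mathcal T,\,w\in\mathcal U_v}}{N_v^2}
+\sum_{\substack{y\in\mathcal T\cap G\\v,w\in\mathcal U_y}}\frac2{N_y^3}.$$
Even after conditioning on the membership of $y$ and one other point $y'$, the variable $N_y$ dominates $1+\operatorname{Bin}(\max\{0,u_y-4\},p)$. By (5.2), its conditional moments satisfy $\mathbb EN_y^{-s}=O((pu_y)^{-s})$ for $s\le6$.

Square the preceding bound, use Cauchy–Schwarz on the products $N_y^{-3}N_{y'}^{-3}$, and sum over $v,w$. Up to a constant, the last sum in (5.3) is at most
$$\sum_y\frac{u_y}{(pu_y)^4}+\sum_y\frac{p\,u_y^2}{(pu_y)^6}+\sum_{y\ne y'}\frac{p^2|\mathcal U_y\cap\mathcal U_{y'}|^2}{(pu_y)^3(pu_{y'})^3},$$
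where $y,y'$ range over $\mathcal T$. We have $|\mathcal U_y\cap\mathcal U_{y'}|^2\le u_yu_{y'}$ and $pr\ge1$. By (5.1), each of the three sums is at most $p^{-4}r^{-2}$. Substituting in (5.3) completes the proof. ∎

**Theorem 5.2.** *For $n^{-c}\le\varepsilon\le1$ and $S\ge C_0\log^2n$, where $C_0$ depends only on $c$, Algorithm 1 can be implemented as an $(S,\varepsilon)$-algorithm with*
$$R=\tilde O\left(n^2+\frac{n^2\min\{n,\varepsilon^{-2}\}}{\sqrt S}+\frac{n^2\min\{n^2,\varepsilon^{-2}\}}S\right).$$

*Proof.* We first assume independent labels.

*Error.* If $t=n^2$, then $g=g'=1$ in every range, and the computation is exact apart from rounding. Otherwise, every entry in rank range $r$ has mean squared error
$$O\big(\Lambda^2n/(tr)\big).\tag{5.4}$$
For $r<n/t$, this follows from $c_{xz}\le\Lambda$. For $r\ge n/t$ and $g=1$, the estimator is exact. In the remaining case, (3.2) gives $g\le rn/t$ and $r/g\ge4\Lambda$, and either $g'=g$ or $g'\ge tr/n$. Lemma 5.1 then gives (5.4), with bias at most $\Lambda n^{-4}$.

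Range $r$ contains at most $nr$ entries. Summing over the $O(\Lambda)$ ranges gives $\mathbb E\|\hat C-C\|_F^2=O(\Lambda^3n^2/t)$. For large $C_1$, Markov's inequality gives error at most $\varepsilon n/2$ with probability at least $2/3$. Fixed-point accumulators of $O(\log n)$ bits keep the rounding error below $\varepsilon/2$ per entry.

*Reads.* The binary searches and strip scans cost $\tilde O(n^2)$ in total. Fix a strip and a range with $r\ge n/t$. Let $\nu=g'n/g$ be the expected number of points in the classes used. From (3.2),
$$\frac{rn}g\le2(4\Lambda n+t),\qquad \nu\le\min\{n,\,4t(4\Lambda+t/n)\}=O(\Lambda\min\{n,t\}).\tag{5.5}$$

If a batch involves $\zeta$ columns, processing a class $G$ costs at most $2|G|^2+(3b+\zeta)|G|$ reads. Since $g\le n$, we have $\mathbb E\sum_{i\le g'}|G_i|^2\le2\nu n/g$. There are at most $1+r/b$ batches. Their values of $\zeta$ sum to $O(n)$, because the scan proceeds by columns. The expected cost for this strip and range is therefore
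$$O\Big(\nu\Big(1+\frac rb\Big)\Big(\frac ng+b\Big)+\nu n\Big)=O\big(\nu(\Lambda n+t/b)\big).$$
There are $O(n/b)$ strips and $O(\Lambda)$ ranges. Using (5.5), the total is
$$\tilde O\big(n^2+n^2\min\{n,t\}/b+n^2t/b^2\big).$$
Substituting $b$ and $t$ gives the stated bound.

*Labels.* We use Nisan's generator [12], in the manner of Indyk [11]. For any constant $a$, it produces $n$ blocks of $O(\log n)$ bits from a seed of $O(\log^2n)$ bits. Each block can be recomputed with $O(\log n)$ additional bits. The final state of any width-$n^a$ branching program that reads the blocks once, in order, is within total variation distance $n^{-a}$ of its distribution on uniform blocks.

Our analysis used only the first two moments of individual estimates and class sizes. For fixed $D,x,z$, each such moment expands into $O(n^4)$ terms. Each term is the expectation of a $[0,1]$-valued function determined by two label tests and at most two counters. A read-once program of width $O(n^2)$ computes that function. Taking $a$ large therefore preserves (5.4) and the read bound. Classes are enumerated by recomputing labels, which requires no reads of $D$. The total workspace is $O(b^2\log n+\log^2n)$ bits, which is at most $S$ for a suitable constant in $b$. ∎

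Theorems 4.1 and 5.2 together give Table 1. We next translate them to the two-level memory of [8].

**Corollary 5.3.** *Consider a cache of $M$ words, where $M\le n^2$ and $M$ is at least a sufficiently large constant times $\log n$. Let $n^{-c}\le\varepsilon\le\varepsilon_0$, with output as in Definition 1.*

1. *Without scratch space in slow memory, $\tilde O(n^2+n^2/(\varepsilon^2\sqrt M))$ words of communication suffice. Also, $\tilde O(n^3/\sqrt M)$ words suffice whenever $\varepsilon\ge n^{-1/2}M^{-1/4}$.*
2. *For $\varepsilon\le1/n$, the least total workspace that permits communication $O(n^3/\sqrt M)$ is $\tilde\Theta(n\sqrt M)$ words.*

*Proof.* For part 1, run Algorithm 1 in cache and add its $n^2$ writes. Necessity in part 2 follows from the third term of Theorem 4.1.

For sufficiency, process strips $X$ of $b=\Theta(\sqrt M)$ rows. Compute the focus sizes $u_{xy}$, $x\in X$, in $b\times b$ tiles as in [8], and keep these $bn$ numbers in slow memory. Then compute each $b\times b$ tile $C_{X,Z}$ in cache, streaming $D_{X,y}$, $D_{Z,y}$, and $(u_{xy})_{x\in X}$ over all $y$. Each strip moves $O(n^2)$ words, and there are $O(n/b)$ strips. ∎

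## 6 Conclusion.

This paper gives upper and lower bounds, matching up to polylogarithmic factors, on the reads needed to approximate cohesion in the Frobenius norm with limited workspace and write-only output. When the cache is the only workspace, the $n^3/\sqrt M$ cost of Devarakonda and Ballard is the right order for errors between $n^{-1/2}M^{-1/4}$ and $n^{-1/2}$. Sampling improves on it for larger errors. Smaller errors require more reads or more workspace.

The lower bound also applies to entrywise error $\varepsilon$, since that is a stronger requirement, but we have not matched it in that norm. Our hard instances are high-dimensional, and the tradeoff for low-dimensional data remains open. So does the arithmetic cost of attaining the optimal number of reads.
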